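# Global Optimality and Conditioning in Least Squares Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vermeersch, De, and De Moor conjectured that the global optima of least squares system identification are among the best-conditioned eigenvalues of the associated rectangular multiparameter eigenvalue problem. We show that, for the global minimizer in least squares realization, the answer depends on what is perturbed.

Suppose that the data are perturbed and that model coefficients are compared up to scale. Take any signal of length $N$ with added white Gaussian noise, and any order $m<N/2$. With probability at least $1-\delta$, the relative condition number of the global minimizer is polynomial in $N$, $1/\delta$, and the signal-to-noise ratio, with an exponent independent of $m$. No real stationary point is better by more than such a factor, while saddle points can be exponentially worse with inverse polynomial probability.

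For norm-wise perturbations of the coefficient matrices of De Moor's eigenvalue problem, the conjecture is false. For large $m$, there is a ball of data of inverse polynomial radius on which the global minimizer has condition number at least $4^m$, while another local minimizer has a polynomial one.

## 1 Introduction

A globally optimal model is of little use if it changes completely with the last digits of the data. Vermeersch, De, and De Moor [1, Section 5] observed that the global optima of a realization problem were better conditioned than its other stationary points, and they conjectured that this is a general rule. A small example shows that no such rule holds for all data.

**Example 1.1.** Fit a multiple of $(1,\lambda,\lambda^2)$ to $y=(2,0,1)$. The squared misfit is
$$1+\frac{3\lambda^4}{1+\lambda^2+\lambda^4}.$$
The global minimizer $\lambda=0$ is a triple zero of the derivative, whereas the stationary points $\pm i\sqrt2$ are simple. Changing the middle sample to $\epsilon$ moves the minimizer to about $(\epsilon/3)^{1/3}$.

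Noise removes such a degeneracy almost surely. However, the number of stationary points can grow exponentially with the order, and some of them can remain exponentially close to degenerate. *We prove that global optimality prevents this with high probability, uniformly in the order, and that the eigenvalue reformulation can lose this advantage.*

### 1.1 Least squares realization and its eigenvalue problem

Let $P_d$ be the space of real polynomials of degree at most $d$, with $P_{-1}=\{0\}$. We identify polynomials with their coefficient vectors, so that $\mathbb R^N=P_{N-1}$. The norm is Euclidean, and $\langle u,x\rangle=\sum_j u_jx_j$ is bilinear also over $\mathbb C$. Throughout, $m\ge1$ and $N\ge2m+1$.

**Definition 1.2.** A nonzero $a\in P_k$ *annihilates* $x\in\mathbb R^N$ at order $k$ if $\langle ag,x\rangle=0$ for all $g\in P_{N-1-k}$. These $x$ form a $k$-dimensional space $V_a$. Put
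$$X_k=\bigcup_{0\ne a\in P_k}V_a,\qquad X_{-1}=\emptyset,\qquad \varepsilon_k(y)=\operatorname{dist}(y,X_k).$$
The *least squares realization problem* of order $m$ is to minimize $\varphi_y(a)=\operatorname{dist}(y,V_a)^2$ over the projective space of $P_m$.

Thus $V_a$ consists of the solutions of the recurrence $\sum_i a_ix_{j+i}=0$. The sets $X_k$ are nested, closed, semialgebraic cones, and $X_k+X_l\subseteq X_{k+l}$. We write $X_k^{\mathbb C}$ for their complex analogues. Given $a\in P_m$, decompose $y=x+af$ orthogonally, with $x\in V_a$ and $f\in P_{N-1-m}$. Since $\varphi_y(a)=\|y\|^2-\min_g\|y-ag\|^2$,
$$\mathrm d\varphi_y(a)[v]=2\langle vf,x\rangle .\tag{1}$$

For $a=z^m+\alpha_1z^{m-1}+\dots+\alpha_m$, let $T$ be the $(N-m)\times N$ matrix with $T^{\mathsf T}g=ag$, and let $D=TT^{\mathsf T}$. A subscript $i$ on $T$, $D$, or $f=D^{-1}Ty$ denotes $\partial/\partial\alpha_i$. Up to the order of rows and columns, the quadratic rectangular multiparameter eigenvalue problem (rMEP) of De Moor [2, 3] is
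$$M(\alpha)\mathbf z=
\begin{bmatrix}
Ty&D&0\\
[T_iy]_i&[D_i]_i&I_m\otimes D\\
0&[(T_iy)^{\mathsf T}]_i&I_m\otimes (Ty)^{\mathsf T}
\end{bmatrix}
\begin{bmatrix}-1\\ f\\ [f_i]_i\end{bmatrix}=0,\tag{2}$$
where $[\cdot]_i$ stacks $m$ blocks. The last block of $M\mathbf z$ is $\nabla\varphi_y$. Hence the real eigenvalues are the real monic stationary points.

**Definition 1.3.** Let $a$ be a nondegenerate real stationary point of $\varphi_y$, with local branch $y'\mapsto a(y')$. Its *data condition number* is
$$\kappa_{\mathrm d}(a)=\limsup_{y'\to y}\frac{\sin\angle(a(y'),a)}{\|y'-y\|},$$
and the relative version is $\|y\|\kappa_{\mathrm d}(a)$. If $a$ is monic, its *norm-wise condition number* is
$$\kappa_{\mathrm n}(\alpha)=\gamma\,\|B^{-1}\|,\qquad B=\frac{Y^{\mathsf H}[\partial_1M\,\mathbf z,\dots,\partial_mM\,\mathbf z]}{\|\mathbf z\|},\qquad \gamma=\sum_\omega|\alpha^\omega|\,\|E_\omega\| .$$
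Here $M=\sum_\omega\alpha^\omega A_\omega$, the columns of $Y$ are an orthonormal basis of the left null space of $M(\alpha)$, and either $E_\omega=A_\omega$ or $\|E_\omega\|=1$.

The number $\kappa_{\mathrm n}$ is the absolute eigenvalue condition number of [1, Section 3.1], written for a matrix polynomial. Its relative version is $\kappa_{\mathrm n}/\|\alpha\|$. Both of these, and the version that measures $\sin\angle$, are at least $\kappa_{\mathrm n}/(1+\|\alpha\|^2)$.

### 1.2 Condition numbers, noise, and reformulations

Solvers for problems such as (2) are developed in [3, 4], and the stationary points of related approximation problems are counted in [5, 6]. Breiding and Vannieuwenhoven [7] express the sensitivity of a stationary point of a distance function through the curvature of the model set. Their formula does not distinguish the global minimizer. Relating conditioning to the distance to an ill-posed problem goes back to Demmel [8]. The resulting tail bounds [9] involve the degree of the set of ill-posed inputs, which here accounts for all stationary points at once. Sensitivity bounds for the poles of an exponential sum depend on their separation and can be exponential in the order [10, 11]. Our bounds concern the coefficients and assume nothing about the poles.

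We use the smoothed analysis of Spielman and Teng [12]. That the optimum of a randomly perturbed problem is well isolated is familiar in discrete optimization [13], and qualitatively in semialgebraic optimization [14]. Noferini and Townsend [15] showed that resultant-based eigenvalue formulations can worsen conditioning exponentially. Section 5 finds a similar effect for (2).

Section 2 borrows three tools: the passage from exponential sums to rational functions at roots of unity [16], the $2\times2$ generating matrix of a rational interpolation problem [17], and the maximal-volume principle [18]. The importance of well-chosen interpolation nodes is also known from barycentric approximation [19].

### 1.3 Outline and contributions

Section 2 shows that *the annihilator of $x\in X_m$ has sensitivity at most $N^C/\operatorname{dist}(x,X_{m-1})$*. Section 3 proves the main result, Theorem 3.4: *under white Gaussian noise, the global minimizer has a polynomial data condition number with high probability, for every order*. Section 4 compares it with the other real stationary points. *None is better by more than a polynomial factor, and some can be exponentially worse.* Section 5 *disproves the conjecture for the norm-wise condition number of* (2). Section 6 concludes, and Appendix A contains three elementary inequalities.

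The letter $C$ denotes absolute constants, which may change from line to line. We write $A\lesssim B$ for $A\le N^CB$, and $A\asymp B$ when $A\lesssim B\lesssim A$. No exponent depends on the order.

## 2 Sensitivity of exact models

We call $x\in X_k$ *$\theta$-separated* if $\operatorname{dist}(x,X_{k-1})\ge\theta>0$. This single quantity turns out to control the geometry of $X_k$ near $x$. We first pass to rational functions (Section 2.1) and then construct a chart (Section 2.2). Polynomials in this section may be complex.

### 2.1 From sequences to rational functions

Let $\Omega$ consist of $0$ and the $N$th roots of unity. Distances between its points lie in $[1/N,2]$. For $x\in\mathbb C^N$, put $\hat x(0)=0$ and $\hat x(p)=\sum_jx_jp^{-j}$ for $p^N=1$. Define the linear map $\Lambda:\mathbb C^\Omega\to\mathbb C^N$ by $\widehat{\Lambda s}=s-s(0)$. Then $\|\Lambda s\|\le2\|s\|_\infty$ and $\|\hat x\|_\infty\le\sqrt N\|x\|$.

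**Lemma 2.1.** *Let $k<N$, $0\ne a\in P_k$, and $s\in\mathbb C^\Omega$. Then $a$ annihilates $\Lambda s$ at order $k$ if and only if $b=as$ on $\Omega$ for some $b\in P_k$.*

*Proof.* Adding a constant to $s$ changes neither statement, so assume $s=\hat x$. Interpolate $a\hat x$ at the roots of unity by $b\in\operatorname{span}(z,\dots,z^N)$. For $0\le j\le N-1-k$, the coefficient of $z^{N-j}$ in $b$ is
$$\frac1N\sum_{p^N=1}p^ja(p)\hat x(p)=\langle z^ja,x\rangle.$$
Hence $\deg b\le k$ exactly when $a$ annihilates $x$. ∎

**Lemma 2.2.** *For real $y$ and $0\le k<N$, we have $\operatorname{dist}(y,X_k)\lesssim\operatorname{dist}(y,X_k^{\mathbb C})$.*

*Proof.* Let $\eta$ be the complex distance. Lemma 2.1 gives $a\neq0$ and $b$ in $P_k$ with $|b-a\hat y|\le\sqrt N\eta|a|$ on $\Omega$. The polynomials $\bar a,\bar b$ with conjugate coefficients satisfy the same inequality.

By Lemma A.1(a), there is a unimodular $\zeta$ such that the real polynomial $a'=\zeta a+\bar\zeta\bar a$ satisfies $|a'|\ge\max(|a|,|\bar a|)/N$ on $\Omega$. With $b'=\zeta b+\bar\zeta\bar b$, we obtain $|b'-a'\hat y|\lesssim\eta|a'|$. Put $s=b'/a'$ where $a'\ne0$, and $s=\hat y$ elsewhere. Then $\Lambda s$ is real, is annihilated by $a'$, and satisfies $\|\Lambda s-y\|\lesssim\eta$. ∎

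### 2.2 A chart with polynomial distortion

The next proposition parametrizes $X_k^{\mathbb C}$ together with one extra direction that leads into $X_{k+1}^{\mathbb C}$. Let $\mathbb B$ be the open unit ball of $\mathbb C^{2k+1}$, and let $\mathbb B_0\subset\mathbb B$ be the slice on which the last coordinate vanishes.

**Proposition 2.3.** *Let $N\ge2k+1$, $x\in X_k^{\mathbb C}$, and $\operatorname{dist}(x,X_{k-1}^{\mathbb C})\ge\theta>0$. There are holomorphic maps $\psi:\mathbb B\to\mathbb C^N$ and $w\mapsto a_w\in P_{k+1}$ such that $\psi(0)=x$, the polynomial $a_w$ annihilates $\psi(w)$ at order $k+1$, and:*

1. *$\|\psi(w)-\psi(w')\|\asymp\theta\|w-w'\|$ and $\|a_w\|\lesssim\|a_0\|$.*
2. *For $w\in\mathbb B_0$, the polynomial $a_w$ lies in $P_k$ and annihilates $\psi(w)$ at order $k$.*
3. *Every $x'\in X_k^{\mathbb C}$ with $\|x'-x\|\le N^{-C}\theta$ equals $\psi(w)$ for some $w\in\frac12\mathbb B_0$, and its annihilators at order $k$ are multiples of $a_w$.*
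4. *$|a_w(p)/a_0(p)-1|\le1/2$ at all but $2k$ points $p\in\Omega$.*

*Proof.* Rescale $x$ so that $\theta=N^{C_0}$. We fix $C_0$ in Step 3, and the constants before that point do not depend on it. For row vectors in $\mathbb C^2$, write $\xi\wedge\eta=\xi_1\eta_2-\xi_2\eta_1$ and $\xi^\perp=(-\xi_2,\xi_1)^{\mathsf T}$, so that $\eta\,\xi^\perp=\xi\wedge\eta$.

*Step 1: choice of nodes.* For $p\in\Omega$, put $\ell_p(a,b)=b(p)-\hat x(p)a(p)$. For $S\subseteq\Omega$ of size $2j$, let $\Delta(S)$ be the determinant of $(\ell_t)_{t\in S}$ on $P_{j-1}^2$ in the monomial basis, with $\Delta(\emptyset)=1$. Among all sets of even size, choose $S$ to maximize
$$|\Delta(S)|\Big/\prod_{\{t,t'\}\subseteq S}|t-t'|^{1/2},\tag{3}$$
where the product runs over pairs of distinct points. Then $\Delta(S)\ne0$, and Lemma 2.1 forces $j\le k$.

Put $\pi(z)=\prod_{t\in S}(z-t)$. For each $p\in\Omega$, choose $\nu_p$ with $\nu_p^2=\prod_{t\in S\setminus\{p\}}(p-t)$.

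There is a unique $2\times2$ polynomial matrix $U=z^jI+(\text{lower terms})$ whose columns are killed by all $\ell_t$, $t\in S$. Its determinant is monic of degree $2j$ and vanishes on $S$, so $\det U=\pi$. Let $A$ be the first row of $U$, and define
$$\xi_t=A(t)/\nu_t\quad(t\in S),\qquad \xi_p=(-\hat x(p),1)\,U(p)/\nu_p\quad(p\notin S).$$
For $t\in S$ we have $U(t)\xi_t^\perp=0$. Therefore
$$v_t=\frac{U(z)\,\xi_t^\perp}{\nu_t\,(z-t)}\in P_{j-1}^2,\qquad \ell_t(v_t)=1,\qquad \ell_{t'}(v_t)=0\quad(t'\in S\setminus\{t\}).\tag{4}$$
The value $1$ follows by differentiating $\pi(z)=A(z)\wedge\big((-\hat x(t),1)U(z)\big)$ at $t$.

Replace $S$ by its symmetric difference with $\{p,q\}$, where $p\ne q$. The numerator and denominator of (3) are multiplied by the following factors.

| case | numerator | denominator |
|---|---|---|
| $p,q\notin S$ | $\lvert\xi_p\wedge\xi_q\rvert\,\lvert\nu_p\nu_q\rvert$ | $\lvert\nu_p\nu_q\rvert\,\lvert p-q\rvert^{1/2}$ |
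| $p\notin S,\ q\in S$ | $\lvert\xi_p\wedge\xi_q\rvert\,\lvert\nu_p/\nu_q\rvert\,\lvert p-q\rvert^{-1}$ | $\lvert\nu_p/\nu_q\rvert\,\lvert p-q\rvert^{-1/2}$ |
| $p,q\in S$ | $\lvert\xi_p\wedge\xi_q\rvert\,\lvert\nu_p\nu_q\rvert^{-1}$ | $\lvert\nu_p\nu_q\rvert^{-1}\lvert p-q\rvert^{1/2}$ |

For the first row, extend the monomial basis of $P_{j-1}^2$ by the columns of $U$. In the second, Cramer's rule gives the factor $|\ell_p(v_q)|$. In the third, Jacobi's identity for complementary minors gives the determinant of the coefficients of $z^{j-1}$ in $v_p$ and $v_q$. In all three cases, maximality gives
$$|\xi_p\wedge\xi_q|\le|p-q|^{1/2}\le\sqrt2 .\tag{5}$$

*Step 2: normalization of $U$.* Let $\xi_\infty$ be the coefficient of $z^j$ in $A$. For every constant column $h$, partial fractions give
$$\frac{(A(z)h)^2}{\pi(z)}=(\xi_\infty h)^2+\sum_{t\in S}\frac{(\xi_th)^2}{z-t}.\tag{6}$$
Take $h=\xi_p^\perp$ and let $z\to p$. The left side tends to $1$ if $p\notin S$. If $p\in S$, it tends to $0$ and the term $t=p$ is absent. By (5), $|\xi_\infty\wedge\xi_p|\lesssim1$.

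All pairwise wedges of the vectors $\xi_p$, $p\in\Omega\cup\{\infty\}$, are now $\lesssim1$. Hence some $G\in SL_2(\mathbb C)$ makes all $\|\xi_pG\|\lesssim1$. Indeed, if the vectors span $\mathbb C^2$, map a pair with the largest wedge to $(c,0)$ and $(0,c)$. Otherwise, contract the line that contains them. Replace $U$ by $UG$. The identities (4), (6), and $\det U=\pi$ remain valid.

By (6), $\|A(z)\|^2\lesssim|\pi(z)|\,(1+1/\operatorname{dist}(z,S))$. On the circle $|z-t|=1/(2N^2)$ around $t\in S$, we have $|\pi(z)|\le C|z-t||\nu_t|^2$. Cauchy's estimate therefore gives
$$\|A'(t)\|\lesssim|\nu_t|\qquad(t\in S).\tag{7}$$
For $p\notin S$, let $L_p$ be the matrix with rows $A(p)/\nu_p$ and $\xi_p$. Its entries are $\lesssim1$ and its determinant is one, so $\|L_p^{\pm1}\|\lesssim1$. If $(a,b)^{\mathsf T}=UF$, then
$$\big(a(p),\ \ell_p(a,b)\big)^{\mathsf T}=\nu_pL_pF(p)\qquad(p\notin S).\tag{8}$$

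*Step 3: $j=k$.* By Lemma A.1(a) and (8), some constant $F=(\zeta,\bar\zeta)^{\mathsf T}$ gives $|a(p)|\gtrsim|\nu_p|$ and $|\ell_p(a,b)|\lesssim|\nu_p|$ for all $p\notin S$. Put $s=\hat x$ on $S$ and $s=b/a$ elsewhere. Then $\Lambda s\in X_j^{\mathbb C}$ and $\|\Lambda s-x\|\le N^C$. Fix $C_0$ larger than this $C$. The separation hypothesis now gives $j=k$.

*Step 4: the chart.* The pair that Lemma 2.1 associates with $x$ is killed by all $\ell_t$, so it equals $Uh$ for a constant $h$. Normalize $\|h\|=1$, and choose a unit vector $h'$ with $\det[h,h']=1$. For $p\notin S$ we have $L_ph=(d_p,0)^{\mathsf T}$, where $|d_p|\asymp1$, and hence $\xi_ph'=1/d_p$.

Since $|\Omega\setminus S|\ge2$, we can fix distinct $p_0,p_1\notin S$. Consider $(a,b)^{\mathsf T}=UF$, where
$$F(z)=h+c\,(z-p_0)h'+\sum_{t\in S}\gamma_t\,\xi_t^\perp\Big(\frac1{z-t}-\frac1{p_0-t}\Big).\tag{9}$$
This pair lies in $P_{k+1}^2$, and in $P_k^2$ if $c=0$. By (7) and (8), each $a(p)/\nu_p$ with $p\in\Omega$ is an affine function of $(c,\gamma)$ with coefficients $\lesssim1$. Each $\ell_p(a,b)/\nu_p$ is a linear function with such coefficients. For $p=t\in S$ it equals $\gamma_t$, by (4).

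Take $w=((u_t)_{t\in S},c)$ as coordinates, and impose
$$\gamma_t=u_t\,a(t)/\nu_t\qquad(t\in S).\tag{10}$$
For $\|w\|\le N^{-C}$, this linear system for $\gamma$ is solved by a Neumann series. The solution is holomorphic and satisfies $\|\gamma\|\lesssim\|(u_t)\|$. Let $a_w$ be the resulting polynomial $a$. After shrinking the radius, item 4 holds at all $p\notin S$.

For $p\notin S$, put $u_p=\ell_p(a,b)/a(p)$. Then $b=a(\hat x+u)$ on all of $\Omega$. Define $\psi(w)=x+\Lambda u$. The annihilation claims follow from Lemma 2.1.

We have $u_{p_0}=0$, so $\|u\|\asymp\|\Lambda u\|$. At $w=0$, the derivative of $u$ is $\lesssim1$. It reproduces the coordinates $u_t$, and
$$|\partial u_{p_1}/\partial c|=|p_1-p_0|/|d_{p_1}|^2\gtrsim1.$$
Thus all singular values of $\mathrm d\psi(0)$ are $\asymp1$. By Cauchy's estimates, the first part of item 1 holds after shrinking the radius again and rescaling the ball to $\mathbb B$.

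For the second part, Parseval's identity gives $\|a_w\|\lesssim\max_{p\in\Omega}|\nu_p|$. If $p\notin S$, then $|\nu_p|\lesssim|a_0(p)|\lesssim\|a_0\|$. If $t\in S$, then $\deg\pi<N$ gives
$$|\nu_t|^2=|\pi'(t)|\lesssim\|\pi\|\le\max_{p\notin S}|\nu_p|^2.$$

It remains to prove item 3. Write $x'=x+\Lambda u$ with $u_{p_0}=0$. Let $a$ be any annihilator of $x'$ at order $k$, so that $b=a(\hat x+u)$ on $\Omega$ for some $b\in P_k$. By (4), the pair $(a,b)$ has the form (9) with $c=0$ and with some $h''$ in place of $h$. The condition $u_{p_0}=0$ makes $h''$ a multiple of $h$. It is a nonzero multiple, since otherwise (10) would force $\gamma=0$. After scaling, $(a,b)$ is therefore the pair constructed above for $w=((u_t),0)$, and $x'=\psi(w)$. ∎

We return to real sequences. If $x\in X_k$ is $\theta$-separated, its annihilator $a$ is unique up to scale, by Lemma 2.2 and item 3. Put
$$\mathcal N_x=a^2P_{N-1-2k}\subseteq\mathbb R^N.$$
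Let $n(x)\in\mathcal N_x$ be a unit vector orthogonal to $a^2P_{N-2-2k}$. It is unique up to sign.

**Theorem 2.4.** *Let $N\ge2k+1$, let $x\in X_k$ be $\theta$-separated with annihilator $a$, and put $K=N^C/\theta$ for a sufficiently large absolute $C$. For all $x'\in X_k$, all annihilators $a'$ of $x'$ at order $k$, and all real $t$:*

1. *$\sin\angle(a',a)\le K\|x'-x\|$.*
2. *$|\langle r,x'-x\rangle|\le K\|r\|\,\|x'-x\|^2$ for all $r\in\mathcal N_x$.*
3. *$\operatorname{dist}(x+tu,X_k)\le Kt^2$ for all unit $u\perp\mathcal N_x$, and $\operatorname{dist}(x+t\,n(x),X_{k+1})\le Kt^2$.*
4. *If $x'$ is also $\theta$-separated, then $\min_\pm\|n(x')\pm n(x)\|\le K\|x'-x\|$.*

*Proof.* By Lemma 2.2, Proposition 2.3 applies with a separation $\asymp\theta$. The claims are trivial when $\|x'-x\|$, respectively $|t|$, exceeds $N^{-C}\theta$. We may thus assume $x'=\psi(w)$ with $w\in\frac12\mathbb B_0$ and $\|w\|\lesssim\|x'-x\|/\theta$. Cauchy's estimate gives $\|a_w-a_0\|\lesssim\|w\|\|a_0\|$, which proves item 1.

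At $w\in\mathbb B_0$, differentiate $\langle a_wg,\psi(w)\rangle=0$ and then put $g=a_wq$. This gives $\langle a_w^2q,\dot\psi\rangle=0$ for $q\in P_{N-2-2k}$. For derivatives along $\mathbb B_0$, it gives the same for $q\in P_{N-1-2k}$. By counting dimensions, these conditions describe the ranges of $\mathrm d\psi(w)$ and of its restriction to $\mathbb B_0$.

On $\frac12\mathbb B$, the second derivative of $\psi$ is $\lesssim\theta$, and the singular values of $\mathrm d\psi$ are $\asymp\theta$. Taylor's formula gives item 2 and, together with Lemma 2.2, item 3. The orthogonal projectors onto the two ranges are Lipschitz in $w$ with constant $\lesssim1$. Their difference is $n(x')n(x')^{\mathsf T}$ when $\psi(w)=x'$ is real, which gives item 4. ∎

## 3 Condition number of the global minimizer

Let $y=\bar y+\sigma g$, where $\bar y\in\mathbb R^N$ is arbitrary and $g$ is standard Gaussian. We show that the optimal fit is well isolated (Section 3.1) and far from the sequences of lower order (Section 3.2). Theorem 2.4 then gives the main result (Section 3.3). In the three lemmas, $\sigma=1$.

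### 3.1 Quadratic growth

We say that $y$ has *growth* $\mu>0$ for a set $X$ if some $x\in X$ satisfies
$$\|y-x'\|^2-\|y-x\|^2\ge\mu\|x'-x\|^2\qquad\text{for all }x'\in X.\tag{11}$$
Then $x$ is the unique nearest point to $y$. If $x'$ is a nearest point to any other $y'$, adding $\|y'-x\|^2-\|y'-x'\|^2\ge0$ to (11) gives
$$\mu\|x'-x\|^2\le2\langle y'-y,x'-x\rangle,\qquad\text{so}\qquad\|x'-x\|\le\frac2\mu\|y'-y\|.\tag{12}$$

**Lemma 3.1.** *Let $X\subseteq\mathbb R^N$ be nonempty, closed, and semialgebraic, and let $0<\mu<1$. Then $y$ has growth $\mu$ for $X$ with probability at least $1-3\mu(\operatorname{dist}(\bar y,X)+\sqrt N)^2$.*

*Proof.* Select a nearest point $\Pi(y)\in X$ semialgebraically, and put $\Psi(y)=(1-\mu)y+\mu\Pi(y)$. With $x=\Pi(y)$, we have $2\langle y-x,x'-x\rangle\le\|x'-x\|^2$ for all $x'\in X$. Hence $\Psi(y)$ has growth $\mu$.

The same inequality gives $\langle\Pi(y)-\Pi(y'),y-y'\rangle\ge0$, so $\|\Psi(y)-\Psi(y')\|\ge(1-\mu)\|y-y'\|$. Put $r=y-\Pi(y)$ and $d=\operatorname{dist}(\bar y,X)+\sqrt N$, so that $\mathbb E\|r\|^2\le d^2$. By Lemma A.1(c) and Jensen's inequality, the range of $\Psi$ has probability at least
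$$(1-\mu)^N\,\mathbb E\exp\!\big(\mu\langle g,r\rangle-\tfrac12\mu^2\|r\|^2\big)\ge1-N\mu-\mu\sqrt N d-\tfrac12\mu^2d^2\ge1-3\mu d^2 .\qquad∎$$

### 3.2 Distance to lower orders

A nearest point to $y$ in $X_k$ lies at distance at least $\varepsilon_{k-1}(y)-\varepsilon_k(y)$ from $X_{k-1}$. We therefore need to show that raising the order lowers the misfit appreciably. This is easier for two orders, because a sinusoid can then be added.

**Lemma 3.2.** *Let $N\ge2k+3$ and $s>0$. With probability at least $1-N^3s$, we have $\varepsilon_k(y)-\varepsilon_{k+2}(y)\ge s/(2N)$.*

*Proof.* The real Fourier basis lies in $X_2$. Adding the largest Fourier component of the optimal residual to the fit gives $\varepsilon_{k+2}^2\le(1-1/N)\varepsilon_k^2$. It thus suffices to prove $\mathbb P(\varepsilon_k(y)\le s)\le N^3s$.

The Hankel matrix $\mathcal H(y)=(y_{i+j})_{i,j=0}^k$ is singular on $X_k$. So $\varepsilon_k(y)\le s$ gives it an eigenvalue with $|\lambda_i|\le\sqrt Ns$. Its eigenvalues are almost surely simple, since they are simple for $y_j=t^{j^2}$ with $t$ large.

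For a unit eigenvector $u$, the gradient of $\lambda_i$ is the polynomial $u^2$, and $\|u^2\|\ge\|u\|^2=1$. Hence $|\partial\lambda_i/\partial y_j|\ge N^{-1/2}$ for some $j$.

On a line parallel to the $j$th axis, $\det(\mathcal H-\lambda I)$ has at most $N$ zeros, for all but finitely many $\lambda$. On almost every such line, therefore,
$$\sum_i\int\Big|\frac{\partial\lambda_i}{\partial y_j}\Big|\,\mathbf 1_{\{|\lambda_i|\le\sqrt Ns\}}\,dy_j\le2N^{3/2}s .$$
The conditional density of $y_j$ is below $1/2$. Multiplying by $\sqrt N$ and summing over $j$ gives the claim. ∎

For a single order, we use the direction $n(x)$. A small gain forces the residual to be almost orthogonal to $n(x)$, and such data have many disjoint translates.

**Lemma 3.3.** *Let $N\ge2k+1$, $R\ge1$, and $\mu,\theta,\eta>0$, and take $K$ from Theorem 2.4. Let $E$ be the set of $y$ such that $\|y-\bar y\|\le R$, the point $y$ has growth $\mu$ for $X_k$, its nearest point is $\theta$-separated, and $\varepsilon_k(y)-\varepsilon_{k+1}(y)\le\eta$. Then $\mathbb P(E)\le60h_0/t_0$, where*
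$$h_0=\sqrt{2r_0(1+2Kr_0)\eta},\qquad r_0=\varepsilon_k(\bar y)+R,\qquad t_0=\min\Big(\frac1R,\frac\mu{4NK}\Big).$$

*Proof.* For $y\in E$ with nearest point $x$, put $n=n(x)$, $h=\langle y-x,n\rangle$, and $r=\|y-x\|\le r_0$. If $r>0$, Theorem 2.4(3) gives
$$\varepsilon_{k+1}(y)\le\|y-x-tn\|+Kt^2\le r+\frac{(1+2Kr)t^2-2th}{2r}.$$
Minimizing over $t$ shows that $|h|\le h_0$. This also holds if $r=0$.

By (12) and Theorem 2.4(4), we can split $E$ into finitely many pieces and choose signs so that $y\mapsto n$ is $(2K/\mu)$-Lipschitz on each piece. Put $\Phi_t(y)=y+tn$ for $t\in\{3h_0,6h_0,\dots\}$ with $t\le t_0$.

The map $(y,t)\mapsto\Phi_t(y)$ is injective. Indeed, if $y+tn=y'+t'n'$, then (12) and Theorem 2.4(2) give
$$\mu\|x'-x\|^2\le2\langle tn-t'n',x'-x\rangle\le4t_0K\|x'-x\|^2 .$$
Thus $x'=x$ and $n'=\pm n$, so that $h+t=\pm(h'+t')$. Both $h+t$ and $h'+t'$ are positive, so the sign is $+$. Then $|t-t'|\le2h_0$, which gives $t=t'$ and $y=y'$.

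On each piece, $\Phi_t$ multiplies distances by at least $1-1/(2N)$. It multiplies the Gaussian density by at least $e^{-tR-t^2/2}\ge e^{-3/2}$. Lemma A.1(c) gives $\mathbb P(\Phi_t(E))\ge\mathbb P(E)/10$. There are $\lfloor t_0/(3h_0)\rfloor$ disjoint images, which proves the bound when $t_0\ge3h_0$. Otherwise the bound is trivial. ∎

### 3.3 Main result

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $N\ge2m+1$, $\bar y\in\mathbb R^N$, $\sigma>0$, and $0<\delta<1$. Put*
$$y=\bar y+\sigma g,\qquad Q=\frac N\delta\Big(1+\frac{\varepsilon_m(\bar y)}\sigma\Big).$$
*With probability at least $1-\delta$, the function $\varphi_y$ has a unique global minimizer $a^\ast$, which is nondegenerate, and:*

1. *$\varphi_y(a)-\varphi_y(a^\ast)\ge Q^{-C}\sigma^2\sin^2\angle(a,a^\ast)$ for all nonzero $a\in P_m$.*
2. *For every $y'\in\mathbb R^N$ and every global minimizer $a'$ of $\varphi_{y'}$,*
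$$\sin\angle(a',a^\ast)\le Q^C\,\frac{\|y'-y\|}\sigma .$$

*In particular, $\kappa_{\mathrm d}(a^\ast)\le Q^C/\sigma$.*

*Proof.* Rescale so that $\sigma=1$, and put $R=\sqrt{10N/\delta}$. We discard at most five events, each of probability at most $\delta/10$. After discarding two, we have $\|g\|\le R$, and by Lemma 3.1 the point $y$ has growth $\mu=Q^{-C}$ for $X_m$. We claim that we may also assume
$$\varepsilon_{m-1}(y)-\varepsilon_m(y)\ge Q^{-C}.\tag{13}$$

If $\varepsilon_{m-1}(\bar y)\ge\varepsilon_m(\bar y)+3R$, the left side of (13) is at least $R$. So suppose that $\varepsilon_{m-1}(\bar y)<\varepsilon_m(\bar y)+3R$. By Lemma 3.1, we may assume growth $Q^{-C}$ for $X_{m-1}$ as well.

Put $\theta=\delta/(40N^4)$. If $m\ge2$, Lemma 3.2 lets us assume $\varepsilon_{m-2}(y)-\varepsilon_m(y)\ge2\theta$. Then either (13) holds, or the nearest point in $X_{m-1}$ is $\theta$-separated. For $m=1$ the second alternative is automatic.

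Apply Lemma 3.3 with $k=m-1$. The numbers $K$, $r_0$, and $1/t_0$ are at most $Q^C$. Hence $\mathbb P(E)\le\delta/10$ for some $\eta=Q^{-C}$. Discarding $E$ proves (13).

By (13), the nearest point $x^\ast\in X_m$ is $Q^{-C}$-separated, so Theorem 2.4 holds at $x^\ast$ with $K\le Q^C$. Let $a^\ast$ be its annihilator. For any $a$, let $x'$ be the orthogonal projection of $y$ onto $V_a$. Then
$$\varphi_y(a)-\varphi_y(a^\ast)\ge\mu\|x'-x^\ast\|^2\ge\mu K^{-2}\sin^2\angle(a,a^\ast).$$
This proves item 1, uniqueness, and nondegeneracy. Item 2 follows from (12) and Theorem 2.4(1). ∎

**Remark 3.5.** If $\bar y$ has order at most $m$, then $Q=N/\delta$ at every noise level. This includes an overestimated order, as well as multiple, clustered, or unstable poles. The factor $1/\sigma$ is necessary, as the next proposition shows for $\bar y=0$.

## 4 Comparison with other stationary points

We first show that no real stationary point is much better conditioned than the global minimizer (Section 4.1). We then show that the bound of Theorem 3.4 does not extend to all stationary points (Section 4.2).

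### 4.1 A universal lower bound

**Proposition 4.1.** *Every nondegenerate real stationary point $a$ of $\varphi_y$ satisfies $\|y\|\,\kappa_{\mathrm d}(a)\ge1/(8N^2)$.*

*Proof.* On $P_d$, consider the three operators $\partial_z$, $z\partial_z$, and $z^2\partial_z-d\cdot z$. Each such operator $G$ has norm at most $d$ and obeys the product rule when the nominal degrees are added. Hence $e^{tG}$ preserves products.

Write $y=x+af$ as in (1), and put
$$y_t=e^{-tG^{\mathsf T}}x+e^{tG}(af).$$
By (1), $e^{tG}a$ is stationary for $y_t$. At $t=0$ we have $\|\dot y\|\le\sqrt2N\|y\|$.

Normalize $\|a\|=1$ and put $\epsilon=1/(10m)$. It suffices to find $G$ with $\operatorname{dist}(Ga,\mathbb Ra)\ge\epsilon$. The operator $z\partial_z$ is diagonal with distinct integer eigenvalues. If it fails, then $a=cz^j+u$ with $u\perp z^j$ and $\|u\|\le2\epsilon$. One of the other two operators maps $z^j$ to a vector orthogonal to $z^j$ of norm at least one. For that operator,
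$$\operatorname{dist}(Ga,\mathbb Ra)\ge|c|-4m\epsilon\ge1/2 .\qquad∎$$

Together with Theorem 3.4, this gives a precise version of the conjecture for perturbations of the data.

**Corollary 4.2.** *In the setting of Theorem 3.4, with probability at least $1-\delta$,*
$$\kappa_{\mathrm d}(a^\ast)\le\Big(\frac N\delta\Big(1+\frac{\|\bar y\|}\sigma\Big)\Big)^C\inf_a\kappa_{\mathrm d}(a),$$
*where $a$ runs over all nondegenerate real stationary points.*

### 4.2 Exponentially ill-conditioned saddle points

**Theorem 4.3.** *For every sufficiently large odd $m$, there are $N\le m^C$ and $\bar y\in\mathbb R^N$ with $\|\bar y\|\le m$ such that the following holds for $y=\bar y+g/N$. With probability at least $1/(2N^3)$, the function $\varphi_y$ has a nondegenerate real saddle point $a$ with $\kappa_{\mathrm d}(a)\ge2^{m/5}$.*

For the same data, Theorem 3.4 shows that $\kappa_{\mathrm d}(a^\ast)\ge2^{m/5}$ has exponentially small probability.

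*Proof.* Write $m=2k+1$ and take $N=k^{C_1}$, with $C_1$ a large absolute integer. The symbol $\tilde O$ hides powers of $k$ whose exponents do not depend on $C_1$, and $o(1)$ refers to $k\to\infty$. Put $\beta=N^{-1/8}$ and
$$\omega_s=\frac{\pi s}{2k+1},\qquad c_s=N^{-1/2}(\cos j\omega_s)_{j=0}^{N-1},\qquad y^\circ=\sum_{s=1}^{2k}c_s+\beta z^2 .$$
We work on the ball $\|y-y^\circ\|\le2N^{-1/4}$.

*Step 1: many local minimizers of order $2k$.* For each $k$-element set $S\subset\{1,\dots,2k\}$, put
$$x_S(w)_j=N^{-1/2}\operatorname{Re}\sum_{s\in S}(1+u_s)\,e^{j(i\omega_s+v_s/N)},$$
where $w\in\mathbb R^{4k}$ lists the real and imaginary parts of the $u_s$ and $v_s$. For $\|w\|\le1$, the entries of $x_S$ and of its first three derivatives are $\tilde O(N^{-1/2})$.

Summation by parts gives two further estimates. The inner products of these vectors with $c_s$, for $s\notin S$, are $\tilde O(1/N)$. The Gram matrix of $J(0)$, where $J=\mathrm dx_S$, is within $\tilde O(1/N)$ of a direct sum of blocks $\frac12\left[\begin{smallmatrix}1&1/2\\1/2&1/3\end{smallmatrix}\right]$.

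Consequently, $\frac12\|y-x_S(w)\|^2$ has gradient $\tilde O(\beta)$ at $0$, and its Hessian is
$$H=J(0)^{\mathsf T}J(0)+\tilde O(\beta+\|w\|).$$
It has a nondegenerate local minimizer $w_S(y)=\tilde O(\beta)$, which is smooth in $y$. Let $a_S$ be the corresponding monic annihilator of degree $2k$, and let $r_S=y-x_S(w_S)$.

*Step 2: a critical value of the residual.* For $|z|\le1/2$, we have $r_S(z)=\beta z^2+\tilde O(N^{-1/4})$. Thus $r_S''=(2+o(1))\beta$ on $[-1/4,1/4]$. On this interval, $r_S$ attains its minimum $t_S(y)$ at a point $\lambda_S=o(1)$. With $b=(1,\lambda_S,\lambda_S^2,\dots)$ and $e_0=(1,0,\dots,0)$,
$$\nabla t_S=b-JH^{-1}J^{\mathsf T}b=e_0+o(1).$$
We also have $\sqrt NJ^{\mathsf T}b=\tilde O(1)$ and $\langle b,\sqrt Nc_s\rangle=1+o(1)$.

If $s\notin S$, then $J^{\mathsf T}c_s=\tilde O(1/N)$. If $s\in S$, then $c_s$ is a column of $J(0)$, and $H^{-1}J^{\mathsf T}c_s$ is within $\tilde O(\beta)$ of the corresponding unit vector. The corresponding entry of $\sqrt NJ^{\mathsf T}b$ is $1+o(1)$. Therefore
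$$\langle\nabla t_S,\sqrt Nc_s\rangle=\mathbf 1_{\{s\notin S\}}+o(1).\tag{14}$$

*Step 3: one of these values is exponentially small.* Take $y=y^\circ+\vartheta e_0+g/N$, with $\vartheta$ uniform on $[-N^{-1/4},N^{-1/4}]$ and independent of $g$. Put $\eta=2^{-k}$ and
$$E_S=\{\|g\|\le2\sqrt N,\ -\eta<t_S(y)<0\}.$$
If $\|g\|\le2\sqrt N$, then $t_S=\tilde O(N^{-1/2})$ at $\vartheta=0$, and its slope in $\vartheta$ is $1+o(1)$. Hence $\mathbb P(E_S)\ge\eta$.

For $S\ne S'$, choose $s\in S\setminus S'$. By (14), the Jacobian of $(t_S,t_{S'})$ along $e_0$ and $\sqrt Nc_s$ is $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]+o(1)$ throughout the ball. This map is therefore injective on every section of the ball parallel to these two vectors. The part of such a section on which both values lie in $(-\eta,0)$ has area at most $2\sqrt N\eta^2$. The conditional density is at most $N^2/(2\pi)$, so $\mathbb P(E_S\cap E_{S'})\le N^3\eta^2$.

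There are at least $2^k$ sets $S$. The second moment inequality gives
$$\mathbb P\Big(\bigcup_SE_S\Big)\ge\frac1{1+N^3}.$$
Fix a value of $\vartheta$ for which the conditional probability is at least $1/(2N^3)$, and put $\bar y=y^\circ+\vartheta e_0$.

*Step 4: the saddle point.* On $E_S$, the polynomial $r_S$ has a simple real zero $\lambda\in(-1/4,1/4)$ with $|r_S'(\lambda)|\le\sqrt\eta$.

For $a'$ near $a_S$, let $a'f_{a'}$ be the residual at order $2k$. For $\lambda'$ near $\lambda$, let $c(a',\lambda')>0$ be the norm of the functional $a'q\mapsto q(\lambda')$ on $a'P_{N-m}$. Projecting onto the kernel of this functional gives
$$\varphi_y\big(a'(z-\lambda')\big)=\|a'f_{a'}\|^2-\big(f_{a'}(\lambda')/c(a',\lambda')\big)^2 .$$
The first term has a nondegenerate minimum at $a_S$, and $f_{a_S}$ has a simple zero at $\lambda$. Since $a_S(\lambda)\ne0$, the pair $(a',\lambda')$ is a local coordinate system. Thus $a=a_S(z-\lambda)$ is a nondegenerate saddle point.

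Move $y$ in the direction $e_0$ with unit speed. Then $|\dot\lambda|\ge1/(2\sqrt\eta)$. The zeros of $a_S$ move with speed $\tilde O(1)$, so $\|\dot a_S\|\lesssim\|a_S\|$ by Lemma A.1(b). The same lemma gives $\operatorname{dist}(a_S,\mathbb Ra)\ge\|a_S\|/(2N)$. As $\dot a=(z-\lambda)\dot a_S-\dot\lambda a_S$, we obtain
$$\kappa_{\mathrm d}(a)\ge\frac{2^{k/2}}{8N}-N^C\ge2^{m/5}.\qquad∎$$

## 5 Norm-wise condition number

The results so far concern the identification problem itself. We now perturb the coefficient matrices of (2) without regard to their structure, as in [1]. Let $H$ be the Hessian of $\varphi_y$ with respect to $\alpha$.

**Lemma 5.1.** *At a nondegenerate real monic stationary point,*
$$\kappa_{\mathrm n}(\alpha)=\gamma\,\|\mathbf z\|\,\|WH^{-1}\|,\qquad W^{\mathsf T}W=(f_i^{\mathsf T}f_j)_{i,j}+(1+\|f\|^2)I,\tag{15}$$
*for a basis matrix $W$ of the left null space. If the point is a local minimizer, then*
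$$\frac{\kappa_{\mathrm n}(\alpha)}{1+\|\alpha\|^2}\gtrsim\frac{\|a\|^2\|f\|^2}{\|y\|^2}.\tag{16}$$

*Proof.* Since $D$ is invertible, the right null space of $M(\alpha)$ is spanned by $\mathbf z$. Partition the rows as in (2), and let the $i$th column of $W$ be $(f_i,\ e_i\otimes f,\ -e_i)$. The identities $Df=Ty$, $D_if+Df_i=T_iy$, and $\nabla\varphi_y=0$ show that $W^{\mathsf T}M=0$.

Differentiating $M\mathbf z=(0,0,\nabla\varphi_y)$ gives
$$W^{\mathsf T}[\partial_1M\,\mathbf z,\dots,\partial_mM\,\mathbf z]=-H.$$
Taking $Y=W(W^{\mathsf T}W)^{-1/2}$ proves (15). The coefficients of $1$ and of each $\alpha_i^2$ in $M$ contain an identity block, so $\gamma\ge1+\|\alpha\|^2$. The left side of (16) is thus at least $\|f\|^2\|H^{-1}\|$.

Let $\chi$ be a real factor of $a$ of degree one or two, and put $v=\|\chi\|a/\chi\in P_{m-1}$. Then $\|v\|\ge\|a\|/\sqrt3$. Lemma A.1(b) gives $\|vg\|\le4N^2\|ag\|$ for all $g\in P_{N-1-m}$. Hence
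$$(a+tv)P_{N-1-m}=(I+tR)\,aP_{N-1-m}$$
for a matrix $R$ with $\|R\|\le4N^2$. The orthogonal projector onto this space has second derivative $O(\|R\|^2)$ at $t=0$. Thus $v^{\mathsf T}Hv\lesssim\|y\|^2$. As $H$ is positive definite, $\|H^{-1}\|\gtrsim\|a\|^2/\|y\|^2$. ∎

The right side of (16) does not change when the data are rescaled. It is large when the residual $af$ is appreciable at a frequency where $|a|$ is relatively small.

**Theorem 5.2.** *Let $m$ be sufficiently large and $N=100m$. There is a ball of radius $N^{-C}$ inside $\{\|y\|\le2\}$ such that, for every $y$ in it:*

1. *The global minimizer is unique and nondegenerate, and it can be taken monic, with parameters $\alpha^\ast$. It satisfies*
$$\kappa_{\mathrm d}(a^\ast)\le N^C,\qquad\kappa_{\mathrm n}(\alpha^\ast)\ge4^m(1+\|\alpha^\ast\|^2).$$
2. *There is another nondegenerate real local minimizer $\alpha'$, with $\|\alpha'\|\ge1$ and $\kappa_{\mathrm n}(\alpha')\le N^C$.*

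*Proof. Step 1: the data.* Expand the stable all-pass function
$$\Big(\frac{1-z/2}{z-1/2}\Big)^m=\sum_{j\ge0}h_jz^{-j},$$
and put $x^\circ=(h_1,\dots,h_N)$. Then $\|x^\circ\|\le1$, and $a^\circ=(z-1/2)^m$ annihilates $x^\circ$. Cauchy's estimate on $|z|=3/4$ gives $|h_j|\le(5/2)^m(3/4)^j$.

The infinite Hankel matrix $(h_{i+j+1})$ of an all-pass function of degree $m$ is a partial isometry of rank $m$ [20]. Its leading block of size $50m$ therefore has $m$th singular value at least $1/2$. The corresponding block of any element of $X_{m-1}$ has rank less than $m$. So $x^\circ$ is $2\theta$-separated with $\theta=1/(4\sqrt N)$, and Theorem 2.4 applies near $x^\circ$ with $K\lesssim1$.

Let $\tau=N^{-C_2}$, with $C_2$ sufficiently large. A tilde denotes reversal of a coefficient vector. Define $x'$ by
$$\tilde x'=\sum_{j=0}^{99}\tau^jz^{(j+1)m-1}.$$
We consider all $y$ within distance $\tau^{12}$ of
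$$x^\circ+\tau x'+\tau^{10}z^{N-1}.$$

*Step 2: the global minimizer.* For $88m\le j<N$, the remainder of $z^j$ modulo $(a^\circ)^2$ has norm at most
$$2^{-j}\sum_{i<2m}\binom ji3^i\le2^{-70m}.$$
Hence $y-x^\circ$ lies within $O(\tau^{12})$ of an element of $\mathcal N_{x^\circ}$ of norm at most $2\tau$. If $x^\ast$ is a nearest point to $y$ in $X_m$, Theorem 2.4(2) gives
$$\|x^\ast-x^\circ\|^2\le2\langle y-x^\circ,x^\ast-x^\circ\rangle\le4K\tau\|x^\ast-x^\circ\|^2+O(\tau^{12})\|x^\ast-x^\circ\| .$$
Thus $\|x^\ast-x^\circ\|=O(\tau^{12})$, and $x^\ast$ is $\theta$-separated. The residual is
$$r=a^\ast f=\tau x'+\tau^{10}z^{N-1}+O(\tau^{12}).$$

By Theorem 2.4(3), $r\in\mathcal N_{x^\ast}$. Theorem 2.4(2) then gives growth $1-2K\|r\|\ge1/2$. Uniqueness, nondegeneracy, and $\kappa_{\mathrm d}(a^\ast)\lesssim1$ follow as in Theorem 3.4. The last entry of $r$ is nonzero, so $\deg a^\ast=m$. Moreover, $|r(z)|\ge\tau/2$ on the unit circle.

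More than $2m$ of the $N$th roots of unity lie within angle $\pi/6$ of $1$, and the same holds for $-1$. By Proposition 2.3(4), we can choose $p$ and $q$ from these two groups such that
$$\frac{|a^\ast(q)|}{|a^\ast(p)|}\ge\frac13\left|\frac{q-1/2}{p-1/2}\right|^m\ge\frac{5^{m/2}}3 .$$
Therefore
$$\|a^\ast\|\,\|f\|\ge\frac{|a^\ast(q)|\,|f(p)|}N\ge\frac{5^{m/2}\tau}{6N}.$$
Item 1 follows from (16) for large $m$.

*Step 3: the competing minimizer.* Reversing both $y$ and $a$ preserves $\varphi_y(a)$. The polynomial $b=z^m-\tau$ annihilates $\tilde x'$. Up to an exponentially small error, $\tilde x^\circ$ is a multiple of $z^{90m}=(b+\tau)^{90}$. Hence
$$\tilde y=\tau\tilde x'+b^3q+O(\tau^{10})\qquad\text{for some }q\in P_{N-1-3m}.$$

First omit the error term, and consider the models $b+v$ with $v\in P_{m-1}$. Since $b^3\equiv-v^3$ modulo $b+v$, the projection of $b^3q$ onto $V_{b+v}$ vanishes to third order at $v=0$. The gradient and Hessian of the misfit at $v=0$ are thus those for the exact data $\tau\tilde x'$.

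The gradient is zero. The first $m$ entries of $T\tilde x'$ are the coefficients of $v$, and $\|D\|\le(1+\tau)^2$ at $v=0$. So the Hessian is at least $\tau^2I$.

Near $v=0$, the singular values of $T$ lie in $[1/2,2]$, and the first three derivatives of the projector are $\lesssim1$. After restoring the error term, the Hessian is at least $\tau^2I/2$ on $\|v\|\le\tau^3$. The gradient at $0$ is $\lesssim\tau^{10}$. There is therefore a nondegenerate local minimizer with $\|v\|<\tau^3$.

The constant coefficient of $b+v$ has modulus between $\tau/2$ and $2\tau$. Reverse this polynomial and make it monic to obtain $\alpha'$, with $1\le\|\alpha'\|\le4/\tau$. This change of coordinates and its inverse have derivatives at most $N^C$. At $\alpha'$, all of $\gamma$, $\|D^{-1}\|$, $\|\mathbf z\|$, $\|W\|$, and $\|H^{-1}\|$ are thus at most $N^C$. Formula (15) proves item 2. ∎

In this example, the optimal model is well determined by the data, and the data lie close to the impulse response of a stable system. The exponential sensitivity comes from allowing unstructured perturbations of (2).

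## 6 Conclusion and future work

For noisy data, the global minimizer of the least squares realization problem is polynomially conditioned with high probability, uniformly in the order. It is within a polynomial factor of the best real stationary point, and the same tail bound fails for saddle points. In this sense the intuition behind the conjecture of [1] is correct. For the norm-wise condition number of the rMEP (2), the conjecture fails by an exponential factor.

The positive results concern coefficients up to scale, and we have not optimized their exponents. They make no claim about individual poles, global maximizers, or nonreal stationary points. Lemma 3.1 holds for every closed semialgebraic model set, so an extension to systems with inputs would need analogues of Theorem 2.4 and Section 3.2. It also remains open whether some other eigenvalue formulation preserves the conditioning established in Theorem 3.4.

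## Appendix A. On three elementary inequalities

**Lemma A.1.**

*(a) Given $N+1$ pairs $(u_p,v_p)\in\mathbb C^2$, there is a unimodular $\zeta$ with $|\zeta u_p+\bar\zeta v_p|\ge\max(|u_p|,|v_p|)/N$ for all $p$.*

*(b) If $h$ is a complex polynomial of degree less than $N$, then $\|(c_1z+c_0)h\|\ge\max(|c_0|,|c_1|)\,\|h\|/N$.*

*(c) Let $E\subseteq\mathbb R^N$, and let $\Phi:E\to\mathbb R^N$ be semialgebraic with $\|\Phi(y)-\Phi(y')\|\ge c\|y-y'\|$ for some $c>0$. Then $\int_{\Phi(E)}\rho\ge c^N\int_E\rho\circ\Phi$ for every continuous $\rho\ge0$.*

*Proof.* (a) Each pair with $u_pv_p\ne0$ determines one value of $\zeta^2$ for which the two terms point in opposite directions. Choose $\zeta^2$ at angular distance at least $\pi/(N+1)$ from all these values, and use $\sin(\pi/(N+1))\ge1/N$.

(b) By reversal, assume $|c_0|\ge|c_1|$ and $c_0\neq0$. The first $N$ coefficients of the product are $(c_0I+c_1Z)h$, where $Z$ is the nilpotent shift. The finite Neumann series bounds the norm of the inverse matrix by $N/|c_0|$.

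(c) The inverse of $\Phi$ is $c^{-1}$-Lipschitz, so it multiplies volumes by at most $c^{-N}$. Apply this to the superlevel sets of $\rho$. ∎
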